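# BEYOND THE MEAN: EIGENVECTOR OVERLAPS AND THE LAW OF GAUSSIAN LOSS FLUCTUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectra and eigenvector overlaps determine the expected increase of a quadratic test loss under training noise, but not its distribution. We find the worst distribution that they allow. Take a centered Gaussian parameter displacement and any symmetric test Hessian, in any dimension. We prove that the curvature term of the increase is dominated in convex order by a sum of independent chi-square variables whose degrees of freedom are the squared overlaps. Outside an explicit window around the mean, the same sum dominates both tail probabilities, with no constant factor lost. Both bounds are attained whenever the overlap masses are integers, and the gap in variance is exactly the squared norm of a commutator. We then include the test gradient in the convex comparison. For nondecreasing convex statistics, we extend it to Gibbs measures of strongly convex training losses, with test curvature bounded above. No freeness or asymptotic limit is used.

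## 1 INTRODUCTION

Training noise moves the learned parameters by a random vector $X$, and a test loss with Hessian $H$ responds to second order through $Q=X^\top HX$. Anonymous (n.d.) showed that $\mathbb E Q$ is an integral against the spectra of $H$ and $C=\operatorname{Cov}X$, weighted by their eigenvector overlaps. That work computes the overlaps in ridge regression, estimates them in large networks, and proposes them as a diagnostic for harmful domain shifts.

A diagnostic should also say how bad a single training run can be. Here the description by spectra and overlaps meets an obstacle. For Gaussian $X$, the law of $Q$ is governed by the eigenvalues of $HC$. These depend on the signs of the inner products between eigenvectors, which overlaps discard. Two geometries with identical spectra and overlaps can already have different variances. We therefore ask what spectra and overlaps guarantee about the whole law. The answer is that the worst case behaves as if every pair of eigenvectors were an independent mode, with a fractional number of degrees of freedom equal to its squared overlap.

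Classical trace inequalities give part of this comparison. The Golden–Thompson inequality (Golden, 1965; Thompson, 1965) implies it for exponential moments. For positive $H$, the Araki–Lieb–Thirring inequality implies it for cumulants (Lieb & Thirring, 1976; Araki, 1990). These lead to Chernoff bounds, but they do not compare quantiles or expected excess losses. Refined concentration bounds for quadratic forms (Gallagher et al., 2019; Moshksar, 2024) are stated through spectral data of the product $HC$.

Exact comparisons of quadratic forms usually proceed by majorization of their spectra (Székely & Bakirov, 2003; Roosta-Khorasani & Székely, 2015). That route is closed here. For positive definite $H$ and $C$, the spectrum of $HC$ and its overlap surrogate have the same mean and the same mean logarithm. By strict concavity, neither majorizes the other unless they coincide.

The closest precedent is the Jensen step in Lieb's (1980) bound on the number of bound states. Combined with the loop representation of squared Markov fields (Le Jan, 2011), it gives our convex comparison when $C^{-1}$ has nonpositive off-diagonal entries in an eigenbasis of $H$. General loss geometries have no such sign pattern. Our auxiliary trace inequality is of fourth order, like Heinävaara's (2026) comparison of free and classical convolution, but it does not require freeness.

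## 2 CONTRIBUTIONS

Items 1–3 concern the curvature term $Q$ for centered Gaussian $X$.

1. **A fluctuation law for the distribution.** An explicit overlap law dominates $Q$ in convex order, with an exact remainder (3.1.1).
2. **Tail domination.** The same law bounds both tail probabilities outside an explicit window around the mean (3.1.2).
3. **Optimality.** For integer overlap masses, both bounds are attained, and we characterize when overlaps determine the law (3.2).
4. **Gradients and non-quadratic losses.** We add the linear term of the test loss. We also treat Gibbs measures under global curvature bounds, for nondecreasing convex statistics (3.3).

## 3 RESULTS

### 3.1 THEORETICAL FOUNDATIONS

Let $H$ be a real symmetric $d\times d$ matrix, possibly indefinite. Let $C\succeq0$ and $X\sim\mathcal N(0,C)$. In the scaling of Anonymous (n.d.), a quadratic test loss with gradient $z$ and Hessian $H$ changes by

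$$\Delta\mathcal L=\tfrac1{2d}\,(Q+2z\cdot X),\qquad Q:=X^\top HX.$$

Write $(h_i,u_i)$ and $(c_j,v_j)$ for orthonormal eigenpairs of $H$ and $C$. The *overlap measure* is

$$\mu:=\sum_{i,j}\mu_{ij}\,\delta_{(h_i,c_j)},\qquad \mu_{ij}:=(u_i\cdot v_j)^2 .$$

It does not depend on the choice of eigenbases, and it carries the same information as the two spectra together with the overlap function. The fluctuation law for the mean reads $\mathbb EQ=m$, where $m:=\operatorname{tr}HC=\int hc\,d\mu$.

For real $n>0$, let $\chi^2_n$ be a gamma variable of shape $n/2$ and scale $2$, and set $\chi^2_0=0$. The *overlap law* is the law of

$$G:=\sum_{i,j}h_i\,c_j\,\chi^2_{\mu_{ij}},\tag{1}$$

with independent summands. It depends only on $\mu$, and $\mathbb EG=m$. We also use

$$M:=C^{1/2}HC^{1/2},\qquad \kappa:=\|HC-CH\|_F^2,\qquad \Lambda:=\max\{|h_ic_j|:\mu_{ij}>0\}.$$

If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $M$, then $Q$ has the law of $\sum_k\lambda_k\chi^2_1$, again with independent summands.

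#### 3.1.1 Overlaps bound every convex statistic

**Theorem 1 (Overlap law in convex order).** *Let $H$ be symmetric and $X\sim\mathcal N(0,C)$. For every convex $\phi:\mathbb R\to\mathbb R$,*

$$\mathbb E\,\phi(Q)\le\mathbb E\,\phi(G).\tag{2}$$

*If $\kappa=0$, the two laws coincide. Otherwise there is a probability density $p$ such that*

$$\mathbb E(G-t)_+-\mathbb E(Q-t)_+=\tfrac\kappa2\,p(t)\qquad\text{for all }t.\tag{3}$$

*The variables can be coupled so that $\mathbb E[G\mid Q]=Q$ and $\mathbb E(G-Q)^2=\kappa$.*

The law for the mean is the case of linear $\phi$. Taking $\phi(x)=(x-t)_+$ shows that, for every $\varepsilon\in(0,1)$, the average of $Q$ over its worst $\varepsilon$-fraction of outcomes is at most that of $G$.

The theorem also decouples. For fixed $C$ and a fixed basis $(u_i)$, the variables $Y_i=\sum_jc_j\chi^2_{\mu_{ij}}$ are independent. Every weighted sum of the correlated squares $(u_i\cdot X)^2$ is dominated by the same weighted sum of the $Y_i$.

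*Proof sketch.* The spectrum of $M$ and the law of $hc$ under $\mu$ differ by a fourth-order differential operator applied to a nonnegative function. On the characteristic exponent of a chi-square variable, this operator produces $-\xi^2$ times a positive multiple of a characteristic function. Interpolating between $Q$ and $G$ then gives (3). Appendices A and B contain the proof, and equation (10) identifies $p$. □

#### 3.1.2 Overlaps bound the tail probabilities

Convex order alone does not compare probabilities. The form of the remainder in (3) does.

**Theorem 2 (Tail domination).** *Let $H$ be symmetric and $X\sim\mathcal N(0,C)$. For every $t\ge10\Lambda$,*

$$\mathbb P(Q>m+t)\le\mathbb P(G>m+t),\qquad \mathbb P(Q<m-t)\le\mathbb P(G<m-t).$$

If both spectra stay in a fixed compact subset of $(0,\infty)$, the excluded window has width $O(1)$, while the standard deviations are of order $\sqrt d$. The theorem then covers typical fluctuations as well as large deviations.

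*Proof sketch.* The difference of tail probabilities is a derivative of (3). The density $p$ is a mixture of unimodal densities whose modes lie within $10\Lambda$ of $m$. See Appendix C. □

### 3.2 THE OVERLAP LAW IS THE EXACT WORST CASE

Call a set $\{h,h'\}\times\{c,c'\}$ with $h\ne h'$ and $c\ne c'$ a *rectangle*.

**Theorem 3 (Optimality and rigidity).** *Let $\mu$ be an overlap measure.*

*(a) Every pair $(H,C)$ with this overlap measure satisfies*

$$\kappa\le4\min_{\alpha,\beta}\int\big(hc-\alpha(h)-\beta(c)\big)^2d\mu,$$

*where $\alpha,\beta$ range over real functions.*

*(b) If the masses of $\mu$ are integers, some pair with this overlap measure has $Q\overset d=G$. Theorems 1 and 2 then give the exact maxima over all such pairs.*

*(c) If the masses of $\mu$ are integers, all such pairs give the same law of $Q$ if and only if the support of $\mu$ contains no rectangle.*

The proof is in Appendix D. Rational masses become integers on taking a direct sum of copies of $(H,C)$, which leaves the normalized spectra and the overlap function unchanged. So every rational overlap function has arbitrarily large dimensions in which the bounds are attained.

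Part (a) certifies, from overlaps alone, when $G$ is also a good approximation. Suppose that $|h-\gamma(c)|\le\varepsilon|h|$ on the support of $\mu$, for some function $\gamma$. Taking $\alpha=0$ and $\beta(c)=c\gamma(c)$, the coupling of Theorem 1 satisfies $\mathbb E(G-Q)^2\le2\varepsilon^2\operatorname{Var}G$.

As an example, split parameter space into an even number of planes. In each, let $H$ have eigenvalues $1,1/16$ and let $C$ have eigenvalues $1,16$. One shift rotates the eigenvectors by $\pi/4$ in every plane. Another rotates half of the planes by $\pi/2$ and leaves the rest alone. Their spectra, overlaps and expected losses agree, but $\operatorname{Var}Q$ per plane is about $159$ for the first and $258$ for the second. The second attains the overlap law.

### 3.3 TEST GRADIENTS AND NON-QUADRATIC LOSSES

Let $\zeta_k$ be the coordinates of $C^{1/2}z$ in an orthonormal eigenbasis of $M$. Let $N$ and $N_*$ be centered infinitely divisible variables, independent of $G$, with log-characteristic functions

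$$\psi_N(\xi)=-2\xi^2\sum_k\frac{\zeta_k^2}{1-2\mathrm i\xi\lambda_k},\qquad \psi_{N_*}(\xi)=-2\xi^2\,\frac{z^\top Cz}{1-2\mathrm i\xi\Lambda}.\tag{4}$$

The law of $N_*$ needs only one number beyond $\mu$, namely $z^\top Cz$.

**Theorem 4 (Full increment).** *Let $H$ be symmetric, $X\sim\mathcal N(0,C)$ and $z\in\mathbb R^d$. For every convex $\phi$ and every real $t$,*

$$\mathbb E\,\phi(2d\,\Delta\mathcal L)\le\mathbb E\,\phi(G+N),\qquad \mathbb E(2d\,\Delta\mathcal L-t)_+^2\le\mathbb E(G+N_*-t)_+^2 .$$

Global curvature bounds can replace the quadratic approximation altogether.

**Corollary 5 (Gibbs measures).** *Let $\mathcal L_{\rm train},\mathcal L_{\rm test}$ be $C^2$, with $\nabla^2\mathcal L_{\rm train}\succeq A\succ0$ and $\nabla^2\mathcal L_{\rm test}\preceq H$ everywhere, where $H\succeq0$. For $\beta>0$, draw $w$ from the density proportional to $e^{-\beta\mathcal L_{\rm train}}$, and let $\bar w=\mathbb Ew$. Form $G$ and $N$ from $H$, $C=(\beta A)^{-1}$ and $z=\nabla\mathcal L_{\rm test}(\bar w)$. Then for every nondecreasing convex $\phi$,*

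$$\mathbb E\,\phi\big(2[\mathcal L_{\rm test}(w)-\mathcal L_{\rm test}(\bar w)]\big)\le\mathb E\,\phi(G+N).$$

Both statements are proved in Appendix E.

### 3.4 RIDGE REGRESSION AND NOISY GRADIENT DESCENT

Consider the ridge model of Anonymous (n.d.), with signal $w_*\sim\mathcal N(0,I)$, Gaussian label noise of variance $\sigma^2$, sampling ratio $\alpha$ and penalty $\lambda>0$. Given the design, with sample covariance $\hat\Sigma$, the error $\hat w-w_*$ is centered Gaussian with

$$C=(\lambda^2I+\sigma^2\alpha^{-1}\hat\Sigma)(\hat\Sigma+\lambda I)^{-2}.$$

The entire excess test loss is $Q/2d$, with $H=\Sigma_{\rm test}$. Theorems 1 and 2 therefore bound its conditional law through the overlaps of $\Sigma_{\rm test}$ and $\hat\Sigma$, for every design and every covariate shift.

The theorems also apply to trajectories. Let $X_1,\dots,X_n$ be centered and jointly Gaussian, with the scalar processes $(v_j\cdot X_s)_s$ independent across $j$. Noisy gradient descent on a quadratic loss has this form when it starts at the minimum and its independent Gaussian noise has a covariance that commutes with the training Hessian. Let $\Sigma_j$ be the covariance of the $j$th process, with eigenvalues $c_{jr}$. The cumulative loss $\sum_sX_s^\top HX_s$ corresponds to the pair $I_n\otimes H$ and $\sum_j\Sigma_j\otimes v_jv_j^\top$. Its overlap law is $\sum_{i,j,r}h_ic_{jr}\chi^2_{\mu_{ij}}$.

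## 4 DISCUSSION

For Gaussian displacements, spectra and overlaps fix the mean of the curvature term and give an upper envelope for its law, attained for integer masses. The information that they discard can only reduce convex risk.

The envelope is a worst case, and it can be loose when $\kappa$ is comparable to $\operatorname{Var}G$. Theorem 2 does not include the gradient term, and its window is sensitive to small overlaps between large eigenvalues. We also leave open whether the whole vector $((u_i\cdot X)^2)_i$ is dominated by $(Y_i)_i$ in multivariate convex order. Theorem 1 proves this only for each linear combination.

## REFERENCES

Anonymous. Beyond spectra: Eigenvector overlaps in loss geometry. Under double-blind review, n.d.

H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, 19, 1990.

V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 32, 2004.

R. E. Gallagher, L. J. M. Aslett, D. Steinsaltz, and R. R. Christ. Improved concentration bounds for Gaussian quadratic forms. arXiv:1911.05720, 2019.

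S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.*, 137, 1965.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Relat. Fields*, 130, 2004.

O. Heinävaara. Convolution comparison measures. arXiv:2602.10373, 2026.

C. Houdré, V. Pérez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 4, 1998.

Y. Le Jan. *Markov Paths, Loops and Fields*. Springer, 2011.

E. H. Lieb. The number of bound states of one-body Schrödinger operators and the Weyl problem. *Proc. Sympos. Pure Math.*, 36, 1980.

E. H. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.

K. Moshksar. Refining concentration bounds for Gaussian quadratic chaos with applications. arXiv:2412.03774, 2024.

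F. Roosta-Khorasani and G. J. Székely. Schur properties of convolutions of gamma random variables. *Metrika*, 78, 2015.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Relat. Fields*, 126, 2003.

C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.*, 6, 1965.

M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*, 6, 1978.

## A AN AUXILIARY TRACE INEQUALITY

Set $K(x)=\frac12(x-x^{-1})-\log x$ for $x\ge1$, and $K(x)=0$ for $x\le1$. Then $K\in C^2(\mathbb R)$, and for $x\ge1$,

$$K'(x)=\tfrac12(1-x^{-1})^2,\qquad K''(x)=(x-1)/x^3.$$

**Lemma 6.** $\operatorname{tr}K(M)\le\int K(hc)\,d\mu$.

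*Proof.* Both sides are continuous in the eigenvalues when the eigenvectors are held fixed. We may therefore assume that $H$ is invertible and $C\succ0$. Put $B=C^{-1}$ and $b_j=1/c_j$. For $t>0$, truncate both matrices at the same level:

$$H_t=\min(H,t),\qquad S_t=\min(B,t)^{-1/2},\qquad M_t=S_tH_tS_t.$$

The matrix $M_t$ is invertible. Define

$$F(t)=\operatorname{tr}K(M_t),\qquad \tilde F(t)=\sum_{i,j}\mu_{ij}\,K\!\left(\frac{\min(h_i,t)}{\min(b_j,t)}\right).$$

For $t\le\min_jb_j$ both functions vanish, since $M_t=H_t/t\preceq I$ and every ratio is at most $1$. For large $t$ they equal the two sides of the lemma. They are continuous, and $C^1$ away from the finitely many points $h_i,b_j$. It suffices to prove $F'\le\tilde F'$ away from those points.

Let $P=\mathbf 1(H>t)$, $R=\mathbf 1(B>t)$ and $S=S_t$. Then $\dot H_t=P$ and $\dot S_t=-\frac12(SRS)S$, where $R$ commutes with $S$. The formula $F'=\operatorname{tr}[K'(M_t)\dot M_t]$ gives

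$$F'(t)=\operatorname{tr}[K'(M_t)\,SPS]-\operatorname{tr}[M_tK'(M_t)\,SRS].$$

The second trace is nonnegative because $xK'(x)\ge0$. Also $K'(x)\le\frac12(1-x^{-1})^2$ for all $x\ne0$. Hence

$$F'(t)\le\tfrac12\|(I-M_t^{-1})SP\|_F^2.$$

Since $H_t^{-1}P=P/t$, we have $M_t^{-1}SP=S^{-1}H_t^{-1}P=S^{-1}P/t$. The matrix $S-S^{-1}/t$ annihilates $v_j$ when $b_j>t$. Therefore

$$F'(t)\le\tfrac12\|(S-S^{-1}/t)P\|_F^2=\sum_{h_i>t>b_j}\frac{\mu_{ij}}{2b_j}\Big(1-\frac{b_j}t\Big)^2 .$$

The last sum is $\tilde F'(t)$. Indeed, a pair with $h_i>t>b_j$ contributes $\mu_{ij}K'(t/b_j)/b_j$, and for every other pair the ratio is locally constant or less than $1$. □

Apply the lemma to $(H/\tau,C)$ for $\tau\neq0$. It shows that

$$\omega(\tau):=\int K(hc/\tau)\,d\mu-\operatorname{tr}K(M/\tau)\ \ge0.\tag{5}$$

For $|\tau|>\Lambda$ the integral vanishes, and hence so does the trace. Thus

$$\omega(\tau)=0\ \text{ for }|\tau|>\Lambda,\qquad |\lambda_k|\le\Lambda\ \text{ for all }k.\tag{6}$$

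The function $|\tau|\omega(\tau)$ is bounded, and it is continuous for $\tau\ne0$.

## B PROOF OF THE OVERLAP LAW

Write $\psi_U(\xi)$ for the log-characteristic function of an infinitely divisible variable $U$, and $\hat\rho(\xi)=\int e^{\mathrm i\xi x}\rho(dx)$.

### B.1 The difference of characteristic exponents

For smooth $f:\mathbb R\to\mathbb C$ with $f(0)=0$, set $\mathcal Df(\tau)=\tau\,(\tau^3f''(\tau))''$. We claim that

$$f(x)=f'(0)\,x+\int_{\mathbb R}K(x/\tau)\,\mathcal Df(\tau)\,\frac{d\tau}{|\tau|}.\tag{7}$$

For $x>0$, the integral is $J(x)=\int_0^xK(x/\tau)g''(\tau)\,d\tau$, where $g(\tau)=\tau^3f''(\tau)$. We have $g''(\tau)=O(\tau)$, $K(y)\le y_+/2$ and $K'\le1/2$, so $J(0+)=J'(0+)=0$. Since $g(0)=g'(0)=0$,

$$J''(x)=x^{-3}\int_0^x(x-\tau)g''(\tau)\,d\tau=f''(x).$$

This proves (7) for $x\ge0$. The case $x<0$ follows because $\mathcal D$ commutes with reflection.

Integrate (7) at $x=hc$ against $\mu$, and subtract its sum over $x=\lambda_k$. The linear terms cancel, because $\int hc\,d\mu=\operatorname{tr}M$. We obtain

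$$\int f(hc)\,d\mu-\operatorname{tr}f(M)=\int_{\mathbb R}\omega(\tau)\,\mathcal Df(\tau)\,\frac{d\tau}{|\tau|}.\tag{8}$$

For $f(x)=x^2$, the left side is $\operatorname{tr}H^2C^2-\operatorname{tr}HCHC=\kappa/2$, and $\mathcal Df=12\tau^2$. Hence $\int|\tau|\omega(\tau)\,d\tau=\kappa/24$.

Next take $f(x)=-\frac12\log(1-2\mathrm i\xi x)$. The left side of (8) becomes $\psi_G(\xi)-\psi_Q(\xi)$. Using

$$f''(x)=\frac{-2\xi^2}{(1-2\mathrm i\xi x)^2},\qquad \Big(\frac{x^3}{(1-ax)^2}\Big)''=\frac{6x}{(1-ax)^4},$$

we find $\mathcal Df(\tau)=-12\xi^2\tau^2(1-2\mathrm i\xi\tau)^{-4}$.

If $\kappa=0$, then $\omega=0$ by (5), and so $\psi_G=\psi_Q$. Otherwise $24|\tau|\omega(\tau)/\kappa$ is a probability density. Let $T$ have this density. Since $(1-2\mathrm i\xi\tau)^{-4}$ is the characteristic function of $\tau\chi^2_8$,

$$\psi_G(\xi)-\psi_Q(\xi)=\tfrac\kappa2\,(\mathrm i\xi)^2\;\mathbb E\,e^{\mathrm i\xi T\chi_8^2},\tag{9}$$

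where $T$ and $\chi^2_8$ are independent.

### B.2 Interpolation

We use the standard interpolation of infinitely divisible laws (see Houdré et al., 1998).

**Lemma 7.** *Let $U,V$ be infinitely divisible with finite moments of all orders. Suppose that $\psi_V-\psi_U=(\mathrm i\xi)^r\hat\rho$, where $r\in\{2,3\}$ and $\rho$ is a finite positive measure. Let $U_\theta$ have exponent $\theta\psi_V+(1-\theta)\psi_U$, and set $\nu=\int_0^1\rho*\operatorname{law}(U_\theta)\,d\theta$. Then*

$$D(t):=\mathbb E(V-t)_+^{r-1}-\mathbb E(U-t)_+^{r-1}$$

*is $(r-1)!$ times a density of $\nu$. In particular, $D\ge0$.*

*Proof.* We have

$$e^{\psi_V}-e^{\psi_U}=(\psi_V-\psi_U)\int_0^1e^{\theta\psi_V+(1-\theta)\psi_U}\,d\theta=(\mathrm i\xi)^r\hat\nu.$$

So $\operatorname{law}(V)-\operatorname{law}(U)=(-1)^r\nu^{(r)}$ as distributions. Differentiating $D$ gives $D^{(r)}=(r-1)!\,\nu^{(r)}$, so $D-(r-1)!\,\nu$ is a polynomial.

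The first $r-1$ moments of $U$ and $V$ agree, so the continuous function $D$ tends to zero at $\pm\infty$. The measure $\nu$ is finite. Testing against translates of a bump function moving to infinity shows that the polynomial is zero. □

### B.3 Proof of Theorem 1

The case $\kappa=0$ was settled in B.1. For $\kappa>0$, apply Lemma 7 to (9) with $r=2$. This gives (3), where $p$ is a density of

$$W=\sum_{i,j}h_ic_j\,\chi^2_{\Theta\mu_{ij}}+\sum_k\lambda_k\,\chi^2_{1-\Theta}+T\chi^2_8.\tag{10}$$

Here $\Theta$ is uniform on $[0,1]$ and independent of $T$. Given $(\Theta,T)$, the chi-square variables are independent.

For integrable variables with equal means, the inequalities $\mathbb E(Q-t)_+\le\mathbb E(G-t)_+$ for all $t$ are equivalent to (2) (Shaked & Shanthikumar, 2007, Section 3.A). By Strassen (1965), (2) is equivalent to the existence of a coupling with $\mathbb E[G\mid Q]=Q$. In any such coupling,

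$$\mathbb E(G-Q)^2=\operatorname{Var}G-\operatorname{Var}Q=2\operatorname{tr}H^2C^2-2\operatorname{tr}HCHC=\kappa.\qquad\square$$

## C PROOF OF TAIL DOMINATION

Reducing a tail comparison to the location of a mode follows Székely & Bakirov (2003) and Roosta-Khorasani & Székely (2015). We need a version with coefficients of both signs.

**Lemma 8.** *Let $Z=\sum_rs_r\chi^2_{n_r}$ be a finite sum of independent terms, with $0<|s_r|\le\Lambda$, $n_r>0$ and $\sum_rn_r\ge8$. Its density is nondecreasing on $(-\infty,\mathbb EZ-2\Lambda]$ and nonincreasing on $[\mathbb EZ+2\Lambda,\infty)$.*

*Proof.* The characteristic function is $O(|\xi|^{-4})$, so $Z$ has a $C^2$ density $q$. Gamma laws are self-decomposable, and this class is closed under real scalings and convolution. Every self-decomposable law is unimodal (Yamazato, 1978). Thus $q$ is nondecreasing up to a global maximizer $x_*$ and nonincreasing after it.

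Let $q_r$ be the density of $Z+s_r\chi^2_2$, with an independent extra term. Characteristic functions give

$$xq(x)=\sum_rn_rs_r\,q_r(x),\qquad q_r+2s_rq_r'=q.$$

Differentiating the first identity and using the second,

$$q+xq'=\sum_r\frac{n_r}2\,(q-q_r).$$

At $x_*$ we have $q'(x_*)=0$. Also $q_r(x_*)\le q(x_*)$, because $q_r$ is an average of translates of $q$. So the numbers

$$\pi_r=\frac{n_r}2\Big(1-\frac{q_r(x_*)}{q(x_*)}\Big)$$

are nonnegative and sum to $1$. The first identity at $x_*$ now reads $x_*=\mathbb EZ-2\sum_r\pi_rs_r$. Hence $|x_*-\mathbb EZ|\le2\Lambda$. □

*Proof of Theorem 2.* We may assume $\kappa>0$. Condition (10) on $(\Theta,T)$ and discard the zero terms. By (6), all coefficients have absolute value at most $\Lambda$. Since $T\neq0$ almost surely, Lemma 8 applies. The conditional mean is $m+8T$, which lies within $8\Lambda$ of $m$.

Averaging the conditional densities gives a density of $W$ that is nondecreasing on $(-\infty,m-10\Lambda]$ and nonincreasing on $[m+10\Lambda,\infty)$. By (3), the continuous function $D(x)=\mathbb E(G-x)_+-\mathbb E(Q-x)_+$ has the same monotonicity. Its right and left derivatives are

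$$D'(x+)=\mathbb P(Q>x)-\mathbb P(G>x),\qquad D'(x-)=\mathbb P(G<x)-\mathbb P(Q<x).$$

The first is nonpositive for $x\ge m+10\Lambda$. The second is nonnegative for $x\le m-10\Lambda$. □

## D PROOF OF OPTIMALITY AND RIGIDITY

**(a)** Let $Y=HC-\alpha(H)-\beta(C)$. Then

$$u_i^\top Yv_j=\big(h_ic_j-\alpha(h_i)-\beta(c_j)\big)\,u_i\cdot v_j,$$

so $\|Y\|_F^2$ is the integral in the statement. Since $HC-CH=Y-Y^\top$, we have $\kappa\le4\|Y\|_F^2$.

**(b)** Take diagonal matrices in which each pair of entries $(h,c)$ occurs $\mu(\{(h,c)\})$ times. Their overlap measure is $\mu$, and $\kappa=0$.

**(c)** Suppose the support contains no rectangle. Let $P_h$ and $R_c$ be the spectral projections of $H$ and $C$, so that $\mu(\{(h,c)\})=\|P_hR_c\|_F^2$. For $h\ne h'$,

$$0=P_hP_{h'}=\sum_cP_hR_cP_{h'}.$$

A term can be nonzero only if $(h,c)$ and $(h',c)$ both lie in the support. This happens for at most one $c$, so every term vanishes. Each $R_c$ therefore commutes with $H$, and $Q\overset d=G$.

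Conversely, suppose the support contains a rectangle. In the diagonal pair from (b), remove one coordinate for each of its four corners. Replace them by two $2\times2$ blocks, in each of which $H$ has eigenvalues $h,h'$, $C$ has eigenvalues $c,c'$, and the eigenbases differ by a rotation through $\pi/4$. Each block puts mass $1/2$ on each corner, so $\mu$ is unchanged. Now $\kappa>0$, and the variance of $Q$ is strictly smaller than in (b). □

## E PROOFS FOR THE FULL INCREMENT

*Proof of Theorem 4.* The variable $Q+2z\cdot X$ has the law of $\sum_k(\lambda_kg_k^2+2\zeta_kg_k)$, with independent standard normal $g_k$. A Gaussian integral shows that its characteristic function is $e^{\psi_Q+\psi_N}$.

If $\lambda_k=0$, the $k$th term of $\psi_N$ is a Gaussian exponent. Otherwise it equals

$$\frac{\zeta_k^2}{2\lambda_k^2}\Big(\frac1{1-2\mathrm i\xi\lambda_k}-1-2\mathrm i\xi\lambda_k\Big),$$

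the exponent of a centered compound Poisson variable with jumps $\lambda_k\chi^2_2$. So $N$ exists, is infinitely divisible and has all moments. The same holds for $N_*$.

Thus $2d\,\Delta\mathcal L$ has the law of $Q+N$ with independent summands. Conditioning on $N$ and applying Theorem 1 proves the first inequality.

For the second, we move the jumps to their largest scale at fixed variance, as in Bentkus (2004). Since $\sum_k\zeta_k^2=z^\top Cz$,

$$\psi_{N_*}-\psi_N=(\mathrm i\xi)^3\sum_k\frac{4\zeta_k^2(\Lambda-\lambda_k)}{(1-2\mathrm i\xi\Lambda)(1-2\mathrm i\xi\lambda_k)}.$$

By (6), the sum is the Fourier transform of a finite positive measure. Lemma 7 with $r=3$ gives $\mathbb E(N-t)_+^2\le\mathbb E(N_*-t)_+^2$ for all $t$. Condition on $G$, and combine this with the first inequality for $\phi(x)=(x-t)_+^2$. □

*Proof of Corollary 5.* Hargé (2004) proved the following. If $w$ has a log-concave density with respect to $\mathcal N(0,C)$, and $X\sim\mathcal N(0,C)$, then $\mathbb Eg(w-\mathbb Ew)\le\mathbb Eg(X)$ for every convex $g$. This applies because $\mathcal L_{\rm train}(w)-\frac12w^\top Aw$ is convex.

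With $x=w-\bar w$, Taylor's theorem gives

$$2[\mathcal L_{\rm test}(w)-\mathcal L_{\rm test}(\bar w)]\le x^\top Hx+2z\cdot x.$$

The function $g(x)=\phi(x^\top Hx+2z\cdot x)$ is convex, since $H\succeq0$ and $\phi$ is nondecreasing and convex. Hence the left side of the corollary is at most $\mathbb E\,\phi(Q+2z\cdot X)$. Theorem 4 bounds this by $\mathbb E\,\phi(G+N)$. □
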